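\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\CS}{C_{\mathrm{S}}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\tK}{\tilde{K}}
\newcommand{\tR}{\tilde{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\mav}{\mathcal{V}}
\newcommand{\mau}{\mathcal{U}}
\newcommand{\maw}{\mathcal{W}}
\newcommand{\mac}{\mathcal{C}}
\newcommand{\mae}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\trp}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{definition}{Definition}
\newtheorem{result}{Result}
\newtheorem{proposition}{Proposition}
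\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exact Degree Thresholds for Secure Coding over the Gaussian Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bereyhi et al.\ argued by the replica method that a Gaussian random field of any fixed order $\lambda\geq3$ achieves the secrecy capacity of the Gaussian wiretap channel. We determine the degree that an \emph{arbitrary} polynomial encoder needs. Consider uniform bipolar message bits, a fixed positive rate, blocklength $N$ and an average power constraint, and let $\lambda E_{\rm b}/N_0=(\alpha+o(1))\log N$. Every encoder of degree $\lambda$ has block error probability at least $1-\alpha-o(1)$ if $\alpha\leq1$, and at least $N^{1-\alpha-o(1)}$ if $\alpha>1$. At every rate below the secrecy capacity, encoders built from a Gaussian field with product covariance meet both bounds with strong secrecy. For message symbols from an alphabet of size $N^a$, we find the exact secrecy capacity at each fixed degree in the message. Finally, the original scheme is neither reliable nor secure at any fixed order. For odd orders and rates strictly inside the usual limits, we find the logarithmic order at which it becomes reliable and strongly secure.
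\end{abstract}

\section{Preliminaries}
Since the work of Sourlas \cite{sourlas}, random polynomials of the message bits have been studied as error-correcting codes, and Fyodorov \cite{fyodorov} has examined them as a means of encryption. Bereyhi, Loureiro, Krzakala, M\"uller and Schulz-Baldes \cite{source,extended} combined the two ideas. They append random bits to the message and apply a Gaussian field with covariance function $Pu^\lambda$. Their replica analysis predicts that each $\lambda\geq3$ gives vanishing block error probability and vanishing leakage rate at the secrecy capacity. This paper asks how small the degree can be when the polynomial is designed freely.

\subsection{Contributions and Related Work}
For bipolar symbols and a fixed rate below the secrecy capacity, we show that the least degree of a reliable and secure encoder is
\begin{align}
\lambda^\star=(1+o(1))\,\frac{\log N}{E_{\rm b}/N_0}. \label{eq:star}
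\end{align}
We also find the optimal error probability on both sides of this threshold (Result~\ref{res:1}). For polynomially large alphabets, we give the secrecy capacity at each fixed degree in the message (Result~\ref{res:2}). Lastly, we show that \cite[Result~1]{source} fails at every fixed order, and locate the thresholds of that scheme (Result~\ref{res:3}). The replica method is not used.

Residual bit errors in Sourlas codes of finite order are well known; see, e.g., \cite{kabashima}. The closest converse for general encoders that we know is due to Mazumdar, Chandar and Wornell \cite{mcw}. On the binary symmetric channel, they show that some one-bit change of a $K$-bit message must alter $\Omega(\log K)$ code bits, and that this order suffices. Their constants do not match. Their converse packs the $K$ neighbors of a codeword into a ball. In unit Gaussian noise, such packing only forces a squared distance of $2\log K$ between neighbors, whereas \eqref{eq:star} requires $8\log K$. For \emph{decoders} over finite fields, the optimal degree is $\Theta(\log K)$ \cite{lu}.

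Encoders of degree one over a large alphabet are sparse superposition codes. Joseph and Barron \cite{jb} give a sufficient alphabet size for a random dictionary. Ravi and Koch \cite{ravi} identify $N/\log N$ as the critical order of the number of superposed messages. Result~\ref{res:2} gives the exact constant in this regime, for all dictionaries and each fixed degree.

Several tools are borrowed. Gaussian isoperimetry was applied to decoding regions by Tillich and Z\'emor \cite{tz}; a different sharpening of Fano's inequality is given in \cite{liu}. We obtain secrecy from resolvability, as in \cite{bloch}, and apply Gallager's bound to each set of wrong positions, as in \cite{polyanskiy}. The main new steps are a Fano inequality in which neither code size nor blocklength appears (Lemma~\ref{lem:fano}), and an error bound for a receiver that cannot recover the random bits (Lemma~\ref{lem:pair}).

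\subsection{Notation}
Logarithms are natural, $[K]=\{1,\ldots,K\}$, and $\mac(x)=\frac12\log(1+x)$. We write $Q$ for the standard Gaussian tail and $\varphi_g$ for the density of $\mathcal N(\mathbf 0,(1+g)\mathbf I_N)$, with $\varphi=\varphi_0$. The vector $\bs_{-i}$ is $\bs$ without its $i$-th entry. The letter $c$ stands for positive constants that do not depend on $N$ and may change between lines. Bounds involving $c$ are asserted for large $N$.

\subsection{Polynomial Encoders}
The message $\bs$ consists of $K$ symbols and the \emph{key} $\bk$ of $\tK$ symbols. All are independent and uniform on an alphabet of size $q$. The key is private randomness of the transmitter and is given to neither receiver.

\begin{definition}
An encoder $f(\bs,\bk)\in\mathbb R^N$ has \emph{degree} at most $\lambda$ if it is a sum of functions that each depend on at most $\lambda$ of the $K+\tK$ symbols. It has \emph{message degree} at most $\lambda$ if each summand depends on at most $\lambda$ message symbols and arbitrarily on the key.
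\end{definition}

For bipolar symbols $\pm1$, this is the degree of a real multilinear polynomial. It refers to the whole encoding map, including any outer code.

\section{Statement of Main Results}
The codeword $\bx=f(\bs,\bk)$ satisfies $\Ex\norm{\bx}^2\leq NP$. The legitimate receiver and the eavesdropper observe it in white Gaussian noise of variances $\sigma_\B^2<\sigma_\E^2$, obtaining $\by$ and $\by_\E$. Put $\gamma=P/\sigma_\B^2$, $C_\B=\mac(\gamma)$ and $C_\E=\mac(P/\sigma_\E^2)$.

\subsection{Reliable and Secure Transmission}
A sequence of codes has rate $R$ if $K\log_2q/N\to R$. It is \emph{reliable} if $\Pe=\Pr\{\hat\bs\neq\bs\}\to0$. It is \emph{secure} if $I(\bs;\by_\E)/N\to0$, as in \cite{source}, and \emph{strongly secure} if $I(\bs;\by_\E)\to0$. Reliable and secure sequences obey $R\log2\leq\CS=C_\B-C_\E$ \cite{lh}. The normalized energy per bit is $E_{\rm b}/N_0=\gamma/(2R)$.

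\subsection{Secure Coding via Product Fields}
\label{sec:scheme}
Let $R\log2<\CS$, and let $\nu,\mu$ be positive integers.
\begin{enumerate}
\item Choose $\tK=\lceil N\tR/\log_2q\rceil$, where
\begin{align}
C_\E<\tR\log2<C_\B-R\log2. \label{eq:rates}
\end{align}
\item Represent a bipolar symbol by itself, and a symbol of a larger alphabet by its indicator vector in $\mathbb R^q$. Stack these representations and normalize, obtaining unit vectors $\bar\bs$ and $\bar\bk$.
\item With $P_N=P(1-1/\log N)$ and a public matrix $\mathbf J$ of independent standard Gaussians with $N$ rows, send
\begin{align}
\mav(\bs,\bk)=\sqrt{P_N}\;\mathbf J\,
\big(\bar\bs^{\otimes\nu}\otimes\bar\bk^{\otimes\mu}\big). \label{eq:field}
\end{align}
\end{enumerate}
This field has message degree at most $\nu$ and degree at most $\nu+\mu$. Its coordinates are independent, with covariance $P_Nu^\nu v^\mu$, where $u=\bar\bs^\trp\bar\bs'$ and $v=\bar\bk^\trp\bar\bk'$.

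\subsection{The Main Results}
\begin{result}
\label{res:1}
Let the symbols be bipolar, let $R>0$, and suppose that $\lambda\gamma/(2R\log N)\to\alpha\in[0,\infty)$.

(a) All codes of rate $R$ and message degree at most $\lambda$ satisfy
\begin{align}
\Pe\geq\begin{cases}1-\alpha-o(1),&\alpha\leq1,\\
N^{1-\alpha-o(1)},&\alpha>1.\end{cases} \label{eq:main}
\end{align}

(b) If $R\log2<\CS$, there are strongly secure codes of rate $R$ and degree at most $\lambda$ that attain \eqref{eq:main}.
\end{result}

For the second result, define
\begin{align*}
\theta(a)=\begin{cases}a/(2+2a),&0<a\leq1,\\
a/(1+\sqrt a)^2,&a\geq1.\end{cases}
\end{align*}

\begin{result}
\label{res:2}
Fix $a>0$ and an integer $\lambda\geq1$, and let $q=N^{a+o(1)}$. Over reliable and secure codes of message degree at most $\lambda$, the supremum of $R\log2$ is
\begin{align}
\min\{\CS,\ \lambda\gamma\,\theta(a)/2\}. \label{eq:cap}
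\end{align}
Each smaller positive rate is achieved with strong secrecy by a realization of \eqref{eq:field} with $\nu=\lambda$ and a constant $\mu$, which may depend on the rate.
\end{result}

The scheme of \cite{source} uses bipolar symbols and the covariance
\begin{align}
P\big(\varpi u+(1-\varpi)v\big)^\lambda,\qquad \varpi=K/(K+\tK). \label{eq:iso}
\end{align}
We call this the \emph{isotropic} scheme. Its public permutation of the symbols does not change the law of the field and is omitted.

\begin{result}
\label{res:3}
In the isotropic scheme, let $K/N\to R>0$, $\tK/N\to\tR>0$, $\lambda\geq1$ and $\lambda/\log N\to d\in[0,\infty)$. Average $\Pe$ over the field, and put
\begin{align*}
d_1=2(R+\tR)/\gamma,\qquad d_2=1/\log(1+\tR/R).
\end{align*}

(a) Every decoder has $\Pe\geq1-d/d_1-o(1)$. Moreover, $I(\bs;\by_\E|\mav)\geq cN\varpi^\lambda-\log2$, which diverges if $d<d_2$.

(b) If \eqref{eq:rates} holds, $\lambda$ is odd and $d>\max\{d_1,d_2\}$, then $\Pe\to0$ under optimal decoding and $I(\bs;\by_\E|\mav)\to0$.
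\end{result}

\begin{proof}
See Section~\ref{sec:proof} for all three results.
\end{proof}

We note some consequences.
\begin{itemize}
\item At fixed $\lambda$, the isotropic scheme has $\Pe\to1$ and leaks $\Omega(N)$ nats. Two steps of \cite{source} account for this. Its approximation of $\log\cosh$ drops a term that is small in $\lambda$ but does not vanish with $N$. Also, once the message is known, $u=1$ in \eqref{eq:iso}, and the covariance has constant and linear terms in $v$.
\item Even with growing order, the isotropic scheme needs asymptotically at least $1+\tR/R$ times the degree \eqref{eq:star}. At the rates of \cite{source}, this factor is $C_\B/\CS$.
\item Result~\ref{res:1}(a) does not assume secrecy. Thus, below $\CS$, secrecy costs no degree to first order.
\item Large alphabets make a fixed order possible. At $\gamma=10$, the value used in the figures of \cite{source}, message degree three and $q=\lceil N^{1/5}\rceil$ give $\lambda\gamma\theta/2=1.25>C_\B$. All rates below $\CS$ are then achieved by fields with polynomially many coefficients.
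\end{itemize}

\section{A Fano Inequality without the Code Size}
Normalize $\sigma_\B=1$. In this section, $\bk$ may be any random element independent of $\bs$. Write $\bx_\bs=f(\bs,\bk)$ and $\by=\bx_\bs+\bw$. Let $p$ be the error probability of the nearest-codeword decoder that knows $\bk$, with a fixed rule for ties. Then $p\leq\Pe$.

For $0<\delta<1$, let $A_\bk$ be the set of messages that this decoder, given $\bk$, recovers with probability at least $\delta$. Thus
\begin{align}
\Pr\{\bs\in A_\bk\}\geq1-\frac{p}{1-\delta},\quad
\Pr\{\bs\in A_\bk\}\geq1-p-\delta. \label{eq:A}
\end{align}

\subsection{Equivocation at Slightly Lower Noise}
\begin{lemma}
\label{lem:fano}
For each $\bk$, let $B_\bk$ be a set of messages with a map $\pi:B_\bk\to A_\bk$ that is at most $m$-to-one and satisfies $\norm{\bx_\bs-\bx_{\pi(\bs)}}\leq D$. Let $0<\epsilon<1$ and $\by'=\bx_\bs+(1-\epsilon)\bw$. Let $\omega$ be an erasure if $\bs\in B_\bk$ and $\omega=\bs$ otherwise. Then $\cG=(\bk,\by',\omega)$ satisfies
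\begin{align*}
H(\bs|\cG)\leq\frac{c_0}{\epsilon^2}\Big(D^2+\log\frac{em}{\delta}\Big)\,p\log\frac ep
\end{align*}
for an absolute constant $c_0$.
\end{lemma}

\begin{proof}
Condition on $\bk$ and on a message $\bs\in B_\bk$, and let $\ba=\pi(\bs)$. The set
\begin{align*}
V=\{\mathbf z:\mathbf z^\trp(\bx_\bb-\bx_\ba)\leq\tfrac12\norm{\bx_\bb-\bx_\ba}^2\ \text{for all }\bb\}
\end{align*}
has Gaussian measure at least $\delta\geq Q(\tau)$, where $\tau=\sqrt{2\log(1/\delta)}$. By Gaussian isoperimetry \cite{borell}, its $(\tau+t)$-neighborhood has measure at least $1-Q(t)$. Hence $Z=\max\{0,\operatorname{dist}(\bw,V)-\tau\}$ satisfies $\Pr\{Z^2>t\}\leq e^{-t/2}$. Put $Z=0$ when $\bs\notin B_\bk$.

Let $\bx_\bb$ be the codeword nearest to $\by'$, and let $\Delta=\norm{\bx_\bb-\bx_\ba}$. Then
\begin{align*}
\Delta^2/2&\leq(\by'-\bx_\ba)^\trp(\bx_\bb-\bx_\ba)\\
&\leq D\Delta+(1-\epsilon)\Delta^2/2+(\tau+Z)\Delta,
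\end{align*}
so that $\Delta\leq2(D+\tau+Z)/\epsilon$.

Next, take any $\ba'\in A_\bk$ with $\norm{\bx_{\ba'}-\bx_\bb}\leq\Delta$. The likelihood ratio of $\mathcal N(\bx_{\ba'},\mathbf I)$ to $\mathcal N(\bx_\bb,\mathbf I)$ has second moment at most $e^{\Delta^2}$ under the latter law. By Cauchy--Schwarz, that law gives mass at least $\delta^2e^{-\Delta^2}$ to the decoding region of $\ba'$. The regions are disjoint, so there are at most $e^{\Delta^2}/\delta^2$ such $\ba'$.

Order the elements $\bs'\in B_\bk$ by $\norm{\bx_{\pi(\bs')}-\bx_\bb}$. This order is a function of $\cG$, and $\bs$ has rank $n\leq me^{\Delta^2}/\delta^2$. The lengths $\ell=\log(2n^2)$ satisfy Kraft's inequality, and
\begin{align}
\ell\leq\log\frac{2m^2}{\delta^4}+\frac{24}{\epsilon^2}(D^2+\tau^2+Z^2). \label{eq:len}
\end{align}

Let $\chi$ indicate an error of the optimal decoder based on $\cG$, and let $p'=\Ex\chi$. Since $\by$ can be simulated from $\by'$, we have $p'\leq p$. Errors occur only when $\bs\in B_\bk$. Therefore
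\begin{align*}
H(\bs|\cG)\leq H(\chi)+H(\bs|\cG,\chi)\leq p'\log(e/p')+\Ex\{\chi\ell\}.
\end{align*}
Finally,
\begin{align*}
\Ex\{\chi Z^2\}\leq\int_0^\infty\min\{p',e^{-t/2}\}\,dt=2p'\log(e/p').
\end{align*}
The claim follows from \eqref{eq:len}, as $p\log(e/p)$ increases on $[0,1]$.
\end{proof}

We pair this upper bound with
\begin{align}
H(\bs|\cG)\geq\sum_{i=1}^KH(s_i|\cG,\bs_{-i}). \label{eq:chain}
\end{align}
Each summand is at least the optimal error probability of guessing $s_i$, because a distribution with largest mass $x$ has entropy at least $-\log x\geq1-x$.

\subsection{A Universal Error Floor}
Let $\Ex_i$ denote the average over $s_i$ alone, and define
\begin{align*}
E_i=\norm{\bx-\Ex_i\bx}^2,\qquad \bar E=\frac1K\sum_{i=1}^K\Ex E_i.
\end{align*}
Consider the orthogonal decomposition $f(\cdot,\bk)=\sum_{T\subseteq[K]}f_T$ \cite[Sec.~8.3]{odonnell}. It satisfies $\bx-\Ex_i\bx=\sum_{T\ni i}f_T$. At message degree $\lambda$, only sets with $|T|\leq\lambda$ occur, and hence
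\begin{align}
\bar E=\frac1K\sum_T|T|\,\Ex\norm{f_T}^2\leq\frac{\lambda\gamma N}{K}. \label{eq:deg}
\end{align}

\begin{proposition}
\label{prop:floor}
There is an absolute constant $c_1$ such that every encoder of $K$ bipolar symbols satisfies, for all $E\geq1$ and $0<\delta<1$,
\begin{align*}
\Big(1-p-\delta-\frac{\bar E}{E}\Big)Ke^{-E/2}
\leq c_1\Big(E+\log\frac K\delta\Big)^4p\log\frac ep.
\end{align*}
\end{proposition}

\begin{proof}
Flipping $s_i$ moves the codeword by $2\sqrt{E_i}$. Let $B_\bk$ consist of $A_\bk$ and all messages reached from it by one flip with $E_i\leq E$. Lemma~\ref{lem:fano} applies with $m=K+1$, $D=2\sqrt E$ and $\epsilon=1/(1+E)$.

For uniform $i$, \eqref{eq:A} and Markov's inequality show that $\{\bs\in A_\bk,\,E_i\leq E\}$ has probability at least $1-p-\delta-\bar E/E$. This event implies that $E_i\leq E$ and that both completions of $\bs_{-i}$ lie in $B_\bk$. These two properties depend only on $(\bk,\bs_{-i})$. When they hold, $\omega$ says nothing about $s_i$, and the error in guessing $s_i$ is at least
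\begin{align*}
Q\Big(\frac{\sqrt E}{1-\epsilon}\Big)=Q\Big(\sqrt E+\frac1{\sqrt E}\Big)
\geq\frac{e^{-(E+3)/2}}{4\sqrt{2\pi E}}.
\end{align*}
Insert this into \eqref{eq:chain} and compare with Lemma~\ref{lem:fano}.
\end{proof}

\section{Asymptotics of Correlated Gaussian Codebooks}
Let $\{\bx_t:t\in\cT\}$ have $N$ independent coordinates, each a centered Gaussian process with covariance $g\,\phi(t,t')$, where $\phi(t,t)=1$. Let $t$ be uniform, and let $\by=\bx_t+\bw$ with unit noise variance. Given $\eta>0$, call $t'$ \emph{near} if $|\phi(t,t')|>\eta$ and \emph{far} otherwise. Let $M(\eta)$ be the maximum over $t$ of the number of near indices.

Put $\Lambda_{t'}=\varphi(\by-\bx_{t'})/\varphi_g(\by)$. For fixed $t,t'$ and $\phi=\phi(t,t')$, Gaussian integration gives $\Ex\{\Lambda_{t'}/\Lambda_t\}=1$ and
\begin{align}
\Ex\Lambda_{t'}&=\Big(1-\frac{g\phi}{1+g}\Big)^{-N}\leq e^{2N|\phi|}, \label{eq:F1}\\
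\Ex_\bw\sqrt{\Lambda_{t'}/\Lambda_t}&=e^{-\norm{\bx_t-\bx_{t'}}^2/8}, \label{eq:F2}\\
\Ex\sqrt{\Lambda_{t'}/\Lambda_t}&=\big(1+g(1-\phi)/2\big)^{-N/2}. \label{eq:F3}
\end{align}
The inequality in \eqref{eq:F1} is for $|\phi|\leq1/2$. Moreover, $2\log\Lambda_t-2N\mac(g)=\norm{\by}^2/(1+g)-\norm{\bw}^2$ is a difference of two chi-squared variables with $N$ degrees of freedom. Hence, for each $\zeta>0$ and uniformly in $g$,
\begin{align}
\Pr\{|\log\Lambda_t-N\mac(g)|>\zeta N\}\leq e^{-cN}. \label{eq:F4}
\end{align}

\subsection{Below Capacity}
\begin{lemma}
\label{lem:all}
Suppose $M(\eta)=e^{o(N)}$ for every $\eta>0$, and $\limsup N^{-1}\log|\cT|<\mac(g_0)$. Draw $t'$ from the posterior given $\by$ and the codebook. For each $\epsilon>0$, uniformly in $g\geq g_0$, with probability at least $1-e^{-cN}$,
\begin{align*}
\phi(t,t')\geq1-\epsilon\quad\text{and}\quad\norm{\bx_t-\bx_{t'}}^2\leq\epsilon N.
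\end{align*}
\end{lemma}

\begin{proof}
Choose $0<\zeta\leq1$ with $|\cT|\leq e^{N(\mac(g_0)-3\zeta)}$, and let $\eta=\zeta/2$. The posterior mass of $t'$ is at most $\min\{1,\Lambda_{t'}/\Lambda_t\}$. By \eqref{eq:F1} and \eqref{eq:F4}, the far indices have mean mass at most $e^{-cN}+e^{-\zeta N}$. By \eqref{eq:F2} and \eqref{eq:F3}, the near indices that violate a conclusion have mean mass at most $M(\eta)[(1+g_0\epsilon/2)^{-N/2}+e^{-\epsilon N/8}]$.
\end{proof}

\subsection{Above Capacity}
\begin{lemma}
\label{lem:nothing}
Fix $0<\eta\leq1/2$ and $\zeta,g_1>0$. Suppose $g\leq g_1$ and $|\cT|\geq M(\eta)e^{N(\mac(g_1)+4\zeta)}$. The relative entropy of the law of $\by$ given the codebook with respect to $\varphi_g$ has mean at most $\Gamma+e^{-cN}$, where
\begin{align*}
\Gamma=\Ex\big\{(e^{2N|\phi|}-1)\,\mathbf 1\{|\phi|\leq\eta\}\big\}
\end{align*}
and $\phi$ is evaluated at two independent uniform indices.
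\end{lemma}

\begin{proof}
The mean equals $\Ex\log(X+Y)$, where $X$ and $Y$ are the near and far parts of $|\cT|^{-1}\sum_{t'}\Lambda_{t'}$. With $\xi=e^{-\zeta N}$,
\begin{align*}
\log(X+Y)\leq\log(\xi+Y)+\log(1+X/\xi).
\end{align*}
By \eqref{eq:F1}, the first term has mean at most $\xi+\Ex Y-1\leq\xi+\Gamma$.

Outside an event of probability $e^{-cN}$, we have $\Lambda_t\leq e^{N(\mac(g_1)+\zeta)}$ by \eqref{eq:F4}, and $\sum_{\rm near}\Lambda_{t'}/\Lambda_t\leq M(\eta)e^{\zeta N}$ by Markov's inequality. Then $X/\xi\leq e^{-\zeta N}$. In all cases, $X\leq(1+g)^{N/2}e^{\norm{\by}^2/(2+2g)}$, so the second term has $L^2$ norm $O(N)$. By Cauchy--Schwarz, the exceptional event contributes an exponentially small amount.
\end{proof}

\subsection{Decoding the Message without the Key}
Consider \eqref{eq:field} with bipolar symbols, $\sigma_\B=1$ and even $\mu\to\infty$. We shall take $\mu=o(\log N)$. Proposition~\ref{prop:floor}, with message and key exchanged, then shows that the key cannot be recovered. We therefore work with the mixtures
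\begin{align*}
p_\bs(\by)=2^{-\tK}\sum_\bk\varphi(\by-\mav(\bs,\bk)).
\end{align*}
The next lemma says that nearby messages are almost as easy to distinguish as they would be with a known key.

\begin{lemma}
\label{lem:pair}
Assume \eqref{eq:rates}. For each $0<\epsilon<1/4$ there is $b_0>0$ such that, for large $N$, all $\bs,\bs'$ with $b=P_N(1-u^\nu)/2\leq b_0$ satisfy
\begin{align*}
\Ex\int\sqrt{p_\bs\,p_{\bs'}}\;d\by\leq2e^{-(1-4\epsilon)bN/2}.
\end{align*}
\end{lemma}

\begin{proof}
Write $\mav(\bs,\cdot)=\mau+\maw$ and $\mav(\bs',\cdot)=\mau-\maw$. The Gaussian fields $\mau$ and $\maw$ are uncorrelated, hence independent. Their covariances are $(P_N-b)v^\mu$ and $bv^\mu$.

Fix keys $\bk_1,\bk_2$ with overlap $v$. Put $\br_i=\by-\mau(\bk_i)$ and $b_\pm=b(1\pm v^\mu)$. As a function of $(\br_1,\br_2)$, the mean
\begin{align*}
\Ex_\maw\{\varphi(\br_1-\maw(\bk_1))\,\varphi(\br_2+\maw(\bk_2))\}
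\end{align*}
is a Gaussian density under which the vectors $(\br_1\mp\br_2)/\sqrt2$ are independent with variances $1+b_\pm$. It thus equals $\varphi(\br_1)\varphi(\br_2)\Psi$, where
\begin{align*}
\Psi=\prod_\pm(1+b_\pm)^{-N/2}\exp\Big\{\frac{b_\pm\norm{\br_1\mp\br_2}^2}{4(1+b_\pm)}\Big\}.
\end{align*}

Now consider an auxiliary experiment: $\bk_1$ is uniform, $\by=\mau(\bk_1)+\bw$, and $\bk_2$ is drawn from the posterior given $(\by,\mau)$. Let $p_0$ be the density of $\by$ given $\mau$. Summing over the keys gives $\Ex_\maw\{p_\bs p_{\bs'}\}=p_0^2\,\Ex\{\Psi|\by,\mau\}$. Two applications of Jensen's inequality yield
\begin{align}
\Ex\int\sqrt{p_\bs\,p_{\bs'}}\;d\by\leq\sqrt{\Ex\Psi}. \label{eq:psi}
\end{align}

In this experiment the keys are exchangeable, so each $\br_i$ is standard Gaussian. Fix $g_0<\gamma$ with $\mac(g_0)>\tR\log2$. Apply Lemma~\ref{lem:all} to $\mau$; here $M(\eta)=e^{o(N)}$ because $v^\mu>\eta$ forces $|v|\to1$. For $b\leq(\gamma-g_0)/2$, the event
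\begin{align*}
v^\mu\geq1-\epsilon,\quad\norm{\br_1-\br_2}^2\leq\epsilon N,\quad\max_i\norm{\br_i}^2\leq2N
\end{align*}
fails with probability at most $e^{-c_2N}$, where $c_2>0$ does not depend on $b$. Set
\begin{align*}
b_0=\min\{\epsilon,\ (\gamma-g_0)/2,\ 1/16,\ c_2/10\}.
\end{align*}
On the event, $\log(1+x)\geq x-x^2/2$ gives
\begin{align*}
\log\Psi&\leq-bN(1-\epsilon/2-b)+b\epsilon N/2+2b\epsilon N\\
&\leq-(1-4\epsilon)bN.
\end{align*}
In all cases, $\log\Psi\leq b(\norm{\br_1}^2+\norm{\br_2}^2)$, so $\Ex\Psi^2\leq(1-8b)^{-N/2}\leq e^{8bN}$. The complement of the event thus contributes at most $e^{4bN-c_2N/2}\leq e^{-bN}$ to $\Ex\Psi$. Now use \eqref{eq:psi}.
\end{proof}

\section{Derivation of the Main Results}
\label{sec:proof}
We first prove the converses in Results~\ref{res:1} and~\ref{res:2}. We then bound the mean error and leakage of \eqref{eq:field} and select a realization. Result~\ref{res:3} comes last. Each receiver's observation is scaled to unit noise variance.

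For Result~\ref{res:2}, put $r=2R\log2/(\lambda\gamma)$ and
\begin{align*}
\mae(r)=\max_{0\leq\rho\leq1}\Big\{\frac{\rho}{1+\rho}-\rho r\Big\}.
\end{align*}
This equals $1/2-r$ for $r\leq1/4$, $(1-\sqrt r)^2$ for $1/4\leq r\leq1$, and zero beyond. Hence $a\mae(r)-r$ is strictly decreasing and vanishes at $r=\theta(a)$.

\subsection{Proof of the Converses}
\label{sec:conv}
\emph{Bipolar symbols.} By \eqref{eq:deg}, $\bar E\leq(2\alpha+o(1))\log K$. Apply Proposition~\ref{prop:floor} with $E=2\vartheta\log K$ and fixed $\vartheta,\delta>0$. Its right side is $O(\log^4K)\,p\log(e/p)$, and $Ke^{-E/2}=K^{1-\vartheta}$.

For $\vartheta<1$, this forces $p\geq1-\delta-\alpha/\vartheta-o(1)$. Letting $\delta\downarrow0$ and $\vartheta\uparrow1$ gives the first bound in \eqref{eq:main}. For $\vartheta>\alpha>1$, take $\delta=(1-\alpha/\vartheta)/4$. Either $p\geq\delta$, or the first factor in Proposition~\ref{prop:floor} is eventually at least $\delta$. In both cases $p\geq K^{1-\vartheta-o(1)}$. Letting $\vartheta\downarrow\alpha$ proves Result~\ref{res:1}(a).

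\emph{Large alphabets.} We use the reliability function of the Gaussian channel with unlimited bandwidth \cite{wyner}, \cite[Sec.~8.2]{gallager}. Let $p^\star(n,E)$ be the least error probability of $n$ equiprobable signals of squared norm at most $E$, in unit white noise of any dimension. If $n\to\infty$ and $2\log n/E\to r'>0$, then
\begin{align}
p^\star(n,E)\geq n^{-\mae(r')/r'-o(1)}. \label{eq:wyner}
\end{align}

Take a reliable sequence of rate $R>0$, and fix $0<\epsilon<1$. Lemma~\ref{lem:fano} with $\delta=1/2$, $B_\bk=A_\bk$, $m=1$ and $D=0$ gives $H(\bs|\cG)=O(1)$.

Let $E=(1+\epsilon)\lambda\gamma N/K$ and $\kappa=\epsilon/5$. Given $(i,\bk,\bs_{-i})$, call a value of $s_i$ \emph{good} if $\bs\in A_\bk$ and $E_i\leq E$. By \eqref{eq:A} and \eqref{eq:deg}, for uniform $i$ the symbol is good with probability at least $\epsilon/(1+\epsilon)-2p$, which eventually exceeds $2\kappa$. Thus, with probability at least $\kappa$, the triple $(i,\bk,\bs_{-i})$ has at least $n=\lceil\kappa q\rceil$ good values. Choose $n$ of them, and reveal whether $s_i$ is among these. Their codewords lie in a ball of radius $\sqrt E$, and $\omega$ does not distinguish them. By \eqref{eq:chain},
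\begin{align*}
K\kappa^2\,p^\star\big(n,E/(1-\epsilon)^2\big)\leq H(\bs|\cG)=O(1).
\end{align*}
Here $K=N^{1+o(1)}$ and $n=N^{a+o(1)}$. So \eqref{eq:wyner}, with $r'=r(1-\epsilon)^2/(1+\epsilon)$, gives $a\mae(r')\geq r'$. Letting $\epsilon\downarrow0$ yields $r\leq\theta(a)$. Together with $R\log2\leq\CS$, this proves the upper bound \eqref{eq:cap}.

\subsection{Proof of Reliability}
\emph{Bipolar symbols.} Let $\alpha>1$. Take $\mu=2\lceil\sqrt{\log N}\rceil$, and let $\nu$ be the largest odd integer not exceeding $\lambda-\mu$. The optimal decoder is at least as good as one that draws $(\bs',\bk')$ from the posterior and outputs $\bs'$, so we analyze the latter.

Fix a small $\epsilon$, take $b_0$ from Lemma~\ref{lem:pair}, and put $\epsilon_1=\min\{\epsilon,2b_0/\gamma\}$. The inequality $|u^\nu v^\mu|>\eta$ forces $|u|,|v|\to1$, so $M(\eta)=e^{o(N)}$. By \eqref{eq:rates} and Lemma~\ref{lem:all}, $u^\nu\geq1-\epsilon_1$ except with probability $e^{-cN}$. Since $\nu$ is odd, such an $\bs'$ has $u=1-2j/K>0$, where $j$ is its Hamming distance from $\bs$. Therefore
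\begin{align}
1-u^\nu\geq u^\nu\log u^{-\nu}\geq2(1-\epsilon)\nu j/K. \label{eq:dist}
\end{align}
For a given field, $\bs'$ is output with probability at most $\int\min\{p_\bs,p_{\bs'}\}\leq\int\sqrt{p_\bs p_{\bs'}}$. Lemma~\ref{lem:pair} and \eqref{eq:dist} give
\begin{align*}
\Ex\Pe\leq e^{-cN}+2\sum_{j\geq1}\big(KN^{-(1-5\epsilon)\alpha+o(1)}\big)^j.
\end{align*}
As $\epsilon$ is arbitrary, $\Ex\Pe\leq N^{1-\alpha+o(1)}$.

\emph{Large alphabets.} Let $r<\theta(a)$ and $\nu=\lambda$, and fix any $\mu>\lambda\tR/R$. Decode $(\bs,\bk)$ by the nearest codeword. Fix a nonempty set $T$ of $j$ message positions and $j'$ key positions, and consider the competitors that differ from the transmitted pair exactly on $T$.

Expand \eqref{eq:field} as a sum over tuples of positions. Terms that avoid $T$ are common to all these codewords and can be subtracted. Each remainder has variance $P_N(1-\phi)$, where $\phi=(1-j/K)^\lambda(1-j'/\tK)^\mu$. The remainder of a competitor and that of the transmitted word use disjoint columns of $\mathbf J$, so they are independent. This is the only independence used in Gallager's bound \cite[Sec.~5.6]{gallager}. For each $\rho\in[0,1]$, one of these competitors thus wins with probability at most
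\begin{align}
q^{\rho(j+j')}\exp\Big\{-\rho N\,\mac\Big(\frac{P_N(1-\phi)}{1+\rho}\Big)\Big\}. \label{eq:gal}
\end{align}

Put $z=\max\{j/K,j'/\tK\}$, and fix $\epsilon>0$ with $a(\mae(r)-2\epsilon)>r$. Note that $\mu/\tK\geq\lambda/K$ for large $N$. If $z$ is below a small constant $z_0$, a first-order expansion gives
\begin{align*}
\mac\Big(\frac{P_N(1-\phi)}{1+\rho}\Big)\geq(1-\epsilon)\frac{\lambda\gamma(j+j')}{2(1+\rho)K}.
\end{align*}
Since $\lambda\gamma N/(2K)=(1+o(1))\log q/r$, the best $\rho$ bounds \eqref{eq:gal} by $q^{-|T|(\mae(r)-2\epsilon)/r}$. There are at most $N^{l}$ sets of size $l$, so these sets contribute $O(N^{-c})$.

If $z\geq z_0$, then $1-\phi\geq z$ and concavity of $\mac$ bound \eqref{eq:gal} by
\begin{align*}
\exp\Big\{-\rho zN\Big[\mac\Big(\frac{\gamma}{1+\rho}\Big)-(R+\tR)\log2-o(1)\Big]\Big\}.
\end{align*}
By \eqref{eq:rates}, this is at most $e^{-cN}$ for a small fixed $\rho>0$. There are only $2^{K+\tK}=e^{o(N)}$ sets. Hence $\Ex\Pe=O(N^{-c})$.

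\subsection{Proof of Security}
Let $g=P_N/\sigma_\E^2$. The leakage $I(\bs;\by_\E|\mav)$ is at most the mean relative entropy of the law of $\by_\E$ given $(\bs,\mav)$ with respect to $\varphi_g$. For each $\bs$, the codebook $\mav(\bs,\cdot)$ has $\phi=v^\mu$. We apply Lemma~\ref{lem:nothing} with $g_1=P/\sigma_\E^2$ and
\begin{align*}
\eta=\min\{1/2,\ (\tR\log2/16)^2\}.
\end{align*}

\emph{Bipolar symbols.} The hypothesis holds by \eqref{eq:rates}, since $M(\eta)=e^{o(N)}$. If $v^\mu\leq\eta$ and $\mu\geq4$, then $v^\mu\leq v^2\sqrt\eta$, and so
\begin{align*}
e^{2Nv^\mu}-1\leq2Nv^\mu e^{\tK v^2/8}.
\end{align*}
The even moments of $\sqrt{\tK}\,v$ are at most those of a standard Gaussian. Thus $\Ex v^{2\mu}\leq(\mu/\tK)^\mu$ and $\Ex e^{\tK v^2/4}\leq\sqrt2$. Cauchy--Schwarz gives $\Gamma\leq3N(\mu/\tK)^{\mu/2}$. The mean leakage therefore decays faster than any power of $N$.

\emph{Large alphabets.} Here $M(\eta)\leq2^{\tK}q^{(1-\eta^{1/\mu})\tK}$, so the hypothesis holds for every sufficiently large constant $\mu$. Put $a_0=\min\{a,1\}/2$, and require also $\mu>1/a_0$. The values $v\leq N^{-a_0}$ contribute $O(N^{1-a_0\mu})$ to $\Gamma$. The variable $\tK v$ is binomial with parameters $\tK$ and $1/q$. Each value $v>N^{-a_0}$ therefore has probability at most
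\begin{align*}
\big(e/(vq)\big)^{v\tK}\leq q^{-v\tK/3}\leq2^{-vN\tR/3}.
\end{align*}
If $v^\mu\leq\eta$, then $e^{2Nv^\mu}\leq e^{2Nv\sqrt\eta}\leq2^{vN\tR/8}$. These values thus contribute at most $\tK e^{-c\sqrt N}$, and the mean leakage is $O(N^{-c})$.

\subsection{Selecting the Encoder}
By Markov's inequality, the power of a realization of \eqref{eq:field} exceeds $P$ with probability at most $1-1/\log N$. Its error probability exceeds $3\log N$ times the mean with probability at most $1/(3\log N)$, and the same holds for its leakage. Some realization avoids all three events. This proves Result~\ref{res:2}, and Result~\ref{res:1}(b) for $\alpha>1$.

For $0<\alpha\leq1$, fix a positive multiple $\kappa<\alpha$ of $2^{-l}$, for some integer $l$. Build the preceding code for power $P/\kappa$ and degree $\lambda-l$. This is possible because $\alpha/\kappa>1$ and $\CS$ increases with the power. Multiply the codeword by a $\{0,1\}$-valued function of $l$ new key bits that has mean $\kappa$. The resulting encoder has degree at most $\lambda$, power at most $P$ and $\Pe\leq1-\kappa+o(1)$. It is strongly secure even if the new bits are revealed. Letting $\kappa\uparrow\alpha$ slowly with $N$ attains \eqref{eq:main}. For $\alpha=0$, the zero encoder does so. Result~\ref{res:1} is proved.

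\subsection{The Isotropic Scheme}
\emph{Lower bound on the error.} Put $n=K+\tK$, and regard $(\bk,\mav)$ as the key in Proposition~\ref{prop:floor}. Then
\begin{align*}
\bar E=\frac{\gamma N}2\big(1-(1-2/n)^\lambda\big)\leq\Big(\frac{2d}{d_1}+o(1)\Big)\log K.
\end{align*}
The argument of Section~\ref{sec:conv} gives $\Pe\geq1-d/d_1-o(1)$.

\emph{Lower bound on the leakage.} Let $g=P/\sigma_\E^2$ and $\mathbf m(\bs)=\Ex_\bk\mav(\bs,\bk)$. Given $\bs,\bk$ and $\bs'$, corresponding coordinates of $\by_\E$ and $\mathbf m(\bs')$ are jointly Gaussian, with covariance
\begin{align*}
h(u)=g\,\Ex_v\big(\varpi u+(1-\varpi)v\big)^\lambda
\end{align*}
and variances $1+g$ and $h(1)$. The polynomial $h$ has nonnegative coefficients, and $g\varpi^\lambda\leq h(1)\leq g$. Also, $h(0)\leq g(\lambda/\tK)^{\lambda/2}\leq h(1)/2$ for large $N$. Hence $h(u)\leq(1/2+|u|)h(1)$. The inequality $e^x\leq1+x+x^2e^{|x|}$, applied in each coordinate, gives
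\begin{align*}
\Ex\big\{e^{\xi\by_\E^\trp\mathbf m(\bs')}\,\big|\,u\big\}\leq e^{N\xi h(u)+c_3N\xi^2h(1)}
\end{align*}
for $0<\xi\leq\xi_0$, where $\xi_0$ and $c_3$ depend only on $g$.

Let $\bs'$ be uniform and independent of everything else, so that $\Ex e^{x|u|}\leq2e^{x^2/(2K)}$. The Donsker--Varadhan inequality yields
\begin{align*}
I(\bs;\by_\E|\mav)&\geq\xi Nh(1)-\log\Ex e^{\xi\by_\E^\trp\mathbf m(\bs')}\\
&\geq Nh(1)\Big(\frac\xi2-c_3\xi^2-\frac{gN\xi^2}{2K}\Big)-\log2.
\end{align*}
A small fixed $\xi$ proves Result~\ref{res:3}(a), since $\varpi^\lambda=N^{-d/d_2+o(1)}$.

\emph{Achievability.} By Lemma~\ref{lem:all}, a posterior sample has $\phi=(1-2j/n)^\lambda\geq1-\epsilon$ except with probability $e^{-cN}$, where $j$ is its Hamming distance from $(\bs,\bk)$. By \eqref{eq:F3} and the calculation in \eqref{eq:dist}, each such competitor is drawn with probability at most $N^{-j(1-O(\epsilon))d/d_1}$. There are at most $n^j$ of them at distance $j$. Hence $\Pe\to0$ when $d>d_1$.

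For secrecy, apply Lemma~\ref{lem:nothing} with $\phi=(\varpi+(1-\varpi)v)^\lambda$, for which $M(\eta)=e^{o(N)}$. Since $d>d_2$, some fixed $\xi>0$ satisfies $N(\varpi+\xi)^\lambda\to0$. The values $|v|\leq\xi$ then contribute $o(1)$ to $\Gamma$. The others contribute at most $2e^{2\eta N-\tK\xi^2/2}$, which vanishes for small $\eta$. This proves Result~\ref{res:3}(b).

\section{Conclusions}
For bipolar messages at a fixed positive rate, no polynomial encoder of bounded degree is reliable. Below the secrecy capacity, the least degree is asymptotically $\log N/(E_{\rm b}/N_0)$. Gaussian fields attain it, with strong secrecy and the optimal exponent of the error floor, once the message and the key enter through separate factors of the covariance. A fixed degree becomes possible with polynomially large alphabets, at the rates given by \eqref{eq:cap}.

Our decoders use exhaustive computation, and we make no claim about efficient decoding. Two questions remain open: the optimal error probability for $\alpha<1$ when every codeword must meet the power constraint, and the least key order $\mu$ in Result~\ref{res:2}.

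\end{document}
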